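# A SHORT PROOF OF THE CORRELATION GAP IN STOCHASTIC TEAM MINI-MAX GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A team that faces an adversary can earn much more when its members randomize jointly than when they randomize independently. The main theorem of *Robust Multi-Agent Reinforcement Learning Driven by Correlated Equilibrium* shows that, with $n$ agents, $m$ actions per agent, $k$ states and discount factor $\gamma$, the ratio of the two values can be at least $(1-\gamma)^k m^{k(n-2)}$. We give a simpler proof of a stronger statement. If the game ends at the team's first failure, the return is a product of $k$ probabilities, and the ratio is exactly $m^{k(n-2)}$ for every discount factor. The proof uses one application of the AM–GM inequality and no series or value recursion.

## 1 INTRODUCTION

Cooperative multi-agent reinforcement learning (MARL) usually produces policies that the agents execute independently. When one agent turns against the others, this independence has a cost. The remaining agents must randomize to stay unpredictable, and independent random choices destroy their coordination. How large can the cost be?

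Let $\mathbb{E}_{cor}$ and $\mathbb{E}_{dec}$ be the returns that a correlated and a decentralized team can guarantee. In a one-step game with nonnegative rewards, $n$ agents (the adversary included) and $m$ actions each, the largest possible ratio $\mathbb{E}_{cor}/\mathbb{E}_{dec}$ is $m^{n-2}$ (Basilico et al., 2017). Proposition 2 of Anonymous (n.d.), called *the source paper* below, states that stochastic games reach order $m^{k(n-2)}$ for every fixed $k$. Its appendix gives the precise form: for every $m$, $n$, $k$ and $0<\gamma<1$, some $k$-state game satisfies

$$\frac{\mathbb{E}_{cor}}{\mathbb{E}_{dec}}\ \ge\ (1-\gamma)^k\, m^{k(n-2)}. \tag{1}$$

Proposition 1 of the source paper is the case $k=2$.

Nearly all of the calculation behind (1) accounts for the time the team spends retrying after a failure. Retries are not needed for the gap, and in fact they reduce it. This note makes the following contributions.

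- We remove the retries and prove (1) in a few lines, without the factor $(1-\gamma)^k$ (Proposition 1).
- We show that the same estimates prove (1) for the source paper's own game (Proposition 2).
- We show that, for a fixed discount factor, the example cannot be made with fewer states (Proposition 3).

Proposition 1 alone is the complete proof of the theorem. The other two results are supplements.

## 2 RELATED WORKS

**One-step team games** Team-maxmin equilibria were introduced by von Stengel & Koller (1997). Basilico et al. (2017) named the ratio studied here the *price of uncorrelation* and determined its worst case, $m^{n-2}$. It is attained by the matching game, in which the team scores when all $n$ agents choose the same action; see also Celli & Gatti (2018, Example 2). That game and its two values, $1/m$ and $m^{-(n-1)}$, belong to this earlier work. We rederive the values so that nothing is hidden in a citation. Brice et al. (2026a) study the same game when only some teammates share randomness.

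**Sequential team games** Celli & Gatti (2018) give lower bounds on the ratio in extensive form games in terms of the number of leaves. The idea of chaining $k$ matching games, with a reward only at the end, is due to the source paper. It is the closest work to ours and contains the only earlier proof of (1) that we know. Failure states are a standard device in reachability games. For instance, the introductory example of Brice et al. (2026b) is a matching game that is lost when two teammates disagree, and is replayed when they agree but miss the adversary.

## 3 STOCHASTIC TEAM MINI-MAX GAMES

### 3.1 PROBLEM STATEMENT

There are $n\ge2$ agents, each with action set $\{1,\dots,m\}$. The first $n-1$ form the team, and the last is the adversary. Play starts from a fixed state. At each time $t=0,1,\dots$ the agents observe the state and act simultaneously. Their joint action gives the team a reward $r_t\ge0$ and either leads to a next state or ends the game. As in the source paper, the end of the game is not counted as a state.

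At each step, a *correlated* policy draws the team's joint action from an arbitrary distribution, and a *decentralized* policy draws it from a product distribution. The adversary knows the team's policy but does not see the current draw. The two values are

$$\mathbb{E}_{cor}=\sup_{\pi\text{ correlated}}\ \inf_{\pi_n}\ \mathbb{E}\Big[\sum_t\gamma^t r_t\Big],\qquad \mathbb{E}_{dec}=\sup_{\pi\text{ decentralized}}\ \inf_{\pi_n}\ \mathbb{E}\Big[\sum_t\gamma^t r_t\Big].$$

All policies may be taken to depend on the current state only, or all may depend on the full history of states and actions. The proofs hold under both conventions.

We call a step a *match* if $a_1=\dots=a_n$.

### 3.2 THE GAME WITH RETRIES

The source paper uses states $S_1,\dots,S_k$, starting from $S_1$. A match in $S_j$ with $j<k$ leads to $S_{j+1}$. A match in $S_k$ pays $1$ and ends the game. All other rewards are $0$, and after a mismatch the same state is played again. The reward can therefore arrive at any time from $k-1$ onward.

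## 4 THE CORRELATION GAP

### 4.1 A GAME WITHOUT RETRIES

**Proposition 1.** *For all $k,m\ge1$, $n\ge2$ and $0<\gamma\le1$, there is a fully observable game with $k$ states, deterministic transitions and rewards in $\{0,1\}$ in which $\mathbb{E}_{dec}>0$ and*

$$\frac{\mathbb{E}_{cor}}{\mathbb{E}_{dec}}=m^{k(n-2)}.$$

*Proof.* Take the game of Section 3.2, but **let a mismatch end the game**. The return is $\gamma^{k-1}$ if the first $k$ steps are matches, and $0$ otherwise. So if every step, conditionally on the past, is a match with probability at least (at most) $q$, then the expected return is at least (at most) $\gamma^{k-1}q^k$.

A correlated team gets match probability $1/m$ by drawing one common uniform action at each step. No team gets more against a uniform adversary. Hence $\mathbb{E}_{cor}=\gamma^{k-1}m^{-k}$.

A decentralized team gets match probability $m^{-(n-1)}$ by playing uniformly. Conversely, let its members use distributions $p_1,\dots,p_{n-1}$ at the current step. Their average is a distribution on $m$ actions, so it gives some action $b$ mass at most $1/m$. The adversary plays $b$, and by the AM–GM inequality the match probability is

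$$p_1(b)\cdots p_{n-1}(b)\ \le\ \Big(\frac{p_1(b)+\dots+p_{n-1}(b)}{n-1}\Big)^{n-1}\ \le\ m^{-(n-1)}. \tag{2}$$

Hence $\mathbb{E}_{dec}=\gamma^{k-1}m^{-k(n-1)}$. Dividing the two values gives the claim. □

Since $(1-\gamma)^k<1$, this proves (1) for every choice of parameters. The agents, actions, states and rewards are those of the source paper, and only the transition after a mismatch has changed.

The construction also explains the exponent. A deterministic policy matters only through the word of $k$ actions that it plays while the matches continue. The team is paid exactly when all $n$ agents choose the same word. Up to the factor $\gamma^{k-1}$, the game is thus the one-step matching game with $m^k$ actions, played one letter at a time, and its ratio is $(m^k)^{n-2}$.

**Comparison with existing works.** The argument differs from that of the source paper in three ways.

- The source paper sums nested geometric series for two states, estimates the resulting quotient, derives a recursion for each value, and inducts on $k$. Here the reward has only one possible arrival time, so all four steps are replaced by multiplying $k$ probabilities.
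- The source paper states without proof that uniform play is optimal for a decentralized team. Inequality (2) proves this for our game, including for history-dependent policies.
- Bound (1) tends to $0$ as $\gamma\to1$, whereas Proposition 1 does not depend on $\gamma$. For $n=3$, $m=10$ and $\gamma=0.99$, bound (1) gives $10^{-k}$ and Proposition 1 gives $10^{k}$.

### 4.2 TWO SUPPLEMENTS

The theorem asserts only that some game has a large gap. A reader interested in the original example can also obtain (1) for it, without computing either value.

**Proposition 2.** *For $0<\gamma<1$, the game with retries of Section 3.2 satisfies (1).*

One may also ask whether a smaller example could replace the chain of $k$ states.

**Proposition 3.** *For $0<\gamma<1$, every game with $k$ states and nonnegative rewards satisfies*

$$\mathbb{E}_{cor}\ \le\ (1-\gamma)^{-k}\,m^{k(n-2)}\ \mathbb{E}_{dec}.$$

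For fixed $n\ge3$, $k$ and $\gamma<1$, the worst ratio over $k$-state games is therefore $\Theta(m^{k(n-2)})$ as $m\to\infty$, and games with fewer states cannot reach this order. Both propositions are proved in Appendix A.1.

## 5 CONCLUSION AND DISCUSSIONS

When the team must succeed $k$ times in a row, the one-step advantage of correlation is raised to the power $k$. This gives the source paper's theorem with constant $1$ and, for a fixed discount factor, with the fewest possible states.

Like the original theorem, the result concerns a worst-case ratio. Both values in the example are exponentially small in $k$, so it does not predict the additive benefit of correlation in a particular MARL benchmark. We have also not determined the best constant, which Propositions 1 and 3 place between $1$ and $(1-\gamma)^{-k}$.

## REFERENCES

Anonymous. Robust multi-agent reinforcement learning driven by correlated equilibrium. Manuscript under double-blind review, n.d.

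Nicola Basilico, Andrea Celli, Giuseppe De Nittis, and Nicola Gatti. Team-maxmin equilibrium: efficiency bounds and algorithms. In *AAAI*, 2017. arXiv:1611.06134.

Léonard Brice, Thomas A. Henzinger, and K. S. Thejaswini. Dicey games: Shared sources of randomness in distributed systems. *arXiv preprint arXiv:2601.18303*, 2026a.

Léonard Brice, Thomas A. Henzinger, Alipasha Montaseri, Ali Shafiee, and K. S. Thejaswini. Randomise alone, reach as a team. *arXiv preprint arXiv:2603.07094*, 2026b.

Andrea Celli and Nicola Gatti. Computational results for extensive-form adversarial team games. In *AAAI*, 2018. arXiv:1711.06930.

Martin L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. John Wiley & Sons, 2014.

Lloyd S. Shapley. Stochastic games. *Proceedings of the National Academy of Sciences*, 39(10):1095–1100, 1953.

Bernhard von Stengel and Daphne Koller. Team-maxmin equilibria. *Games and Economic Behavior*, 21(1-2):309–321, 1997.

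## A APPENDIX

### A.1 DERIVATION OF PROPOSITIONS

**Derivation of Proposition 2** With common uniform actions, the first $k$ steps are all matches with probability $m^{-k}$. Hence $\mathbb{E}_{cor}\ge\gamma^{k-1}m^{-k}$. Independent uniform play shows in the same way that $\mathbb{E}_{dec}>0$.

Against any decentralized policy, let the adversary play as in (2). For fixed times $0\le t_1<\dots<t_k$, the probability that matches occur at all of them is at most $m^{-k(n-1)}$. The return is $\gamma^{t_k}$ if these are the times of the $k$ matches, and it is $0$ if fewer than $k$ matches ever occur. Such tuples correspond bijectively to waiting times $d_1,\dots,d_k\ge0$, with $t_k=k-1+d_1+\dots+d_k$. Therefore

$$\mathbb{E}_{dec}\ \le\ m^{-k(n-1)}\sum_{d_1,\dots,d_k\ge0}\gamma^{k-1+d_1+\dots+d_k}\ =\ \frac{\gamma^{k-1}m^{-k(n-1)}}{(1-\gamma)^k}.$$

Dividing the two bounds gives (1). □

**Derivation of Proposition 3** We use two classical facts, which are needed nowhere else in this note.

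- In a finite discounted two-player zero-sum stochastic game, the maximizer has a stationary policy that guarantees the value from every state (Shapley, 1953).
- In a finite discounted Markov decision process, the optimal value satisfies the Bellman equation and is attained by a stationary policy (Puterman, 2014, Chapter 6).

Regard the correlated team as one player, and let $\pi$ be its optimal stationary policy. Put $c=m^{n-2}$ and $\rho=c/(1-\gamma)\ge1$.

Following the rounding idea of Basilico et al. (2017, Theorem 3), define a decentralized policy $\sigma$ in which agent $1$ plays its marginal under $\pi$ and the other $n-2$ teammates play uniformly. A joint action is no more likely than its first coordinate, so $\pi(\mathbf a|s)\le c\,\sigma(\mathbf a|s)$ for every team action $\mathbf a$ and state $s$.

Let $U(s)\ge0$ and $W(s)\ge0$ be the returns that $\pi$ and $\sigma$ guarantee from $s$. It suffices to prove $U\le\rho^kW$. For a function $f$ on states, define

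$$(Ff)(s)=\min_b\sum_{\mathbf a}\pi(\mathbf a|s)\Big[r(s,\mathbf a,b)+\gamma\sum_{s'}P(s'|s,\mathbf a,b)f(s')\Big],$$

where $b$ is the adversary's action and the transition probabilities sum to at most $1$. The operator $F$ is monotone and has three further properties:

1. $FU=U$. This is the adversary's Bellman equation against $\pi$.
2. $FW\le cW$. This follows from $\pi\le c\sigma$, the nonnegativity of the bracket, and the adversary's Bellman equation against $\sigma$.
3. $F(\lambda f+d)\le\lambda Ff+\gamma d$ for constants $\lambda\ge1$ and $d\ge0$. This follows from $r\ge0$.

Label the states so that $U(s_1)\ge\dots\ge U(s_k)$. We show by induction on $j$ that $U(s_j)\le\rho^jW(s_j)$. States before $s_j$ satisfy $U\le\rho^{j-1}W$ by the induction hypothesis, and all other states satisfy $U\le U(s_j)$. Thus $U\le\rho^{j-1}W+U(s_j)$ everywhere, including when $j=1$. Applying $F$ at $s_j$ gives

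$$U(s_j)\ \le\ \rho^{j-1}c\,W(s_j)+\gamma\,U(s_j).$$

Rearranging yields $U(s_j)\le\rho^jW(s_j)$. Since $\rho\ge1$, we conclude that $U\le\rho^kW$. □
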